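\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{A Simple Proof of the Tight Trade-off in Contention Resolution without Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contention resolution on a multiple-access channel with no collision detection and no global clock. An adaptive adversary, who sees the channel feedback, injects nodes and jams slots. Suppose that in the first $t$ slots an algorithm may spend $f(t)$ active slots per node and $g(t)$ active slots per jammed slot, where $g$ is non-decreasing and lies between a large constant and $2^{O(\sqrt{\log t})}$. Chen, Jiang, and Zheng [PODC '21] showed, under regularity assumptions, that the best possible $f$ is $\Theta(\log t/\log^2 g(t))$.

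We give a short, self-contained proof of both sides of this trade-off. The main simplification is a new algorithm, in which every node that has heard a success follows one counter rule. The probabilities that govern its throughput are summable, so late arrivals need not wait for a new batch. The analysis reduces to two lemmas, neither of which uses the other. When $\log t/\log^2 g(t)$ is not monotone, the same proof shows that the optimum among $f=O(\log t)$ is its running maximum, up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{contention resolution}, nodes arrive over time, and each must deliver one message over a shared channel. Time consists of synchronized \emph{slots}, and in each slot a node either sends or stays idle. A slot is a \emph{success} if exactly one node sends and the slot is not \emph{jammed}. The sender then leaves. Without \emph{collision detection}, all other slots look alike, so a node that hears nothing cannot tell whether it should send more often or less often.

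Bender, Kopelowitz, Kuszmaul, and Pettie~\cite{BKKP} showed that constant throughput is nevertheless possible when there is no jamming. Chen, Jiang, and Zheng~\cite{CJZ} then determined how the throughput must degrade as jamming grows. Both algorithms have three phases and use two simulated channels that keep exchanging roles. On these channels a synchronized batch interferes with unsynchronized newcomers, and much of the analysis goes into controlling that interference.

\para{Main contribution.} We prove the trade-off of~\cite{CJZ} with an algorithm in which the two kinds of nodes can be analyzed separately. The proof in~\cite{CJZ} has two first-success lemmas, both of which allow for a concurrent batch. It applies them repeatedly in an analysis with three main scenarios. One scenario has four cases and needs a lower bound on the duration of a batch, and another needs a second level of amortization.

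Here there is one first-success lemma, which involves no batch (Lemma~\ref{lem:wake}), and one lemma about synchronized nodes, which involves no backoff (Lemma~\ref{lem:round}). Each has two cases, and a routine summation completes the algorithmic result. The impossibility proof keeps the strategy of~\cite{CJZ}, with shorter calculations.

\para{Additional model details.} The model is that of~\cite{CJZ}. Nodes are anonymous, run the same algorithm with independent private coins, and have no global clock. Every node present hears every success. The adversary, Eve, decides at the start of each slot how many nodes to inject and whether to jam. She may use the feedback of earlier slots, but she has no collision detection either. Our algorithm never uses the contents of a message. Logarithms written $\log$ have base two.

\para{Statement of results.} A slot is \emph{active} if some node is present in it. Let $a_t$, $n_t$, and $d_t$ count the active slots, the injected nodes, and the jammed slots among the first $t$ slots. Fix a constant $c\ge1$.

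\begin{definition}[$(f,g)$-throughput~\cite{CJZ}]\label{def:throughput}
An algorithm achieves \emph{$(f,g)$-throughput} if, for every $t$ and every strategy of Eve, $a_t\le n_tf(t)+d_tg(t)$ holds with high probability in $n_t$. Since $n_t$ may be random, we take this to mean
\[
\Pr\big[\,n_t\ge n\ \text{ and }\ a_t>n_tf(t)+d_tg(t)\,\big]\le n^{-c}\qquad\text{for all integers }n\ge1 .
\]
\end{definition}

Call a function $g\ge1$ \emph{admissible} if it is non-decreasing, $\log g(x)=O(\sqrt{\log x})$, and $g(x)\ge g_0$ for all large $x$. Here $g_0$ is a large constant that depends only on $c$. We may assume $g\ge g_0$ everywhere: this changes the requirement for only finitely many $t$, and for those it holds trivially once $f(t)\ge t$. Put
\[
h(x)=\frac{\log x}{\log^2 g(x)},\qquad h^*(x)=\max\{1,h(1),h(2),\dots,h(\lfloor x\rfloor)\}.
\]

\begin{theorem}[Algorithmic Result]\label{thm:upper}
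For every admissible $g$, some algorithm achieves $(f,g)$-throughput with $f=\Theta(h^*)$.
\end{theorem}

\begin{theorem}[Impossibility Result]\label{thm:lower}
Let $g$ be admissible and $f(x)=O(\log x)$. If some algorithm achieves $(f,g)$-throughput, then $f=\Omega(h^*)$. In particular, $f=o(h)$ is impossible.
\end{theorem}

\noindent\textit{Remark 1.} Theorems~1.2 and~1.3 of~\cite{CJZ} assume that $\log^2 g$ is ``sub-logarithmic'', a notion with four conditions. Admissibility is the first two of them, including the lower bound by a large constant. We do not need the other two.

\smallskip\noindent\textit{Remark 2.} The algorithmic result of~\cite{CJZ} is stated with $f=\Theta(h)$, and its proof treats $f$ as non-decreasing. If $h$ is within a constant factor of a non-decreasing function, then $h^*=\Theta(h)$, because $h=\Omega(1)$. Theorem~\ref{thm:upper} then gives exactly that result. Otherwise $h^*\ne O(h)$, and Theorem~\ref{thm:lower} shows that no $f=\Theta(h)$ is achievable. Thus nothing is lost by using $h^*$.

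\para{Related work.} The closest works are~\cite{BKKP,CJZ}, and we reuse several of their ideas. From~\cite{BKKP} we take synchronization by successes, resets triggered by slots whose sending probability is a logarithmic factor higher, and the charging of intervals to arrivals and successes. Our \textsc{backoff} subroutine is that of~\cite{CJZ}, run on blocks of slots. Its analysis is a reduced form of their Lemma~3.3, whose use of McDiarmid's inequality goes back to~\cite{BKKP}. The lower-bound strategy is to force many transmissions at each time scale and then turn them into collisions. It appears in~\cite{CJZ} and, for latency, in the work of De Marco, Kowalski, and Stachowiak~\cite{DKS}.

Jiang and Zheng~\cite{JZ} give a simple, energy-efficient algorithm that uses $O(n\log n+d)$ active slots for $n$ nodes and $d$ jammed slots. This corresponds to the constant-$g$ end of the trade-off. Like them, and like Cai et al.~\cite{Cai}, we classify time steps by their contention. We know of no other proof of the full trade-off than that of~\cite{CJZ}. To our knowledge, the summable counter rule of Section~\ref{sec:alg} is new, as is the use of a silent slot to separate the two analyses. Unlike~\cite{BKKP,JZ}, we do not bound the number of transmissions. With collision detection there is no trade-off, since constant throughput survives jamming~\cite{BFGY,CJP}.

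\para{Paper outline.} Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{The Algorithm}\label{sec:alg}

A node is \emph{new} up to and including the slot in which it first hears a success. Afterwards it is \emph{synchronized}. Synchronized nodes agree on the time since the last success, so they can divide time into common \emph{frames} of four slots.

\para{Algorithm framework.} A synchronized node keeps a counter $x$ that grows by one per frame. The usual sending probability would be $1/x$. But then a node that joins late adds about $\log L$ expected transmissions over $L$ frames, and a thin stream of such nodes can drown the channel. The algorithms of~\cite{BKKP,CJZ} make these nodes wait for the next batch.

We use probability about $x^{-5/4}$ instead. A late node now adds $O(1)$ expected transmissions in total, so it can join at once. A group of $N$ nodes reaches constant contention after about $N^{4/5}$ frames, and then produces successes at a constant rate. Only a small fraction of the group can leave in that time, so the analysis need not follow its size.

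The counters must be reset before contention falls too low. Two slots with higher sending probabilities do this, and a success in either one causes a reset. The first has probability about $x^{-1/2}$ and serves small groups. The second has probability about $x^{-5/4}\ln x$ and serves large ones.

\para{Achieving jamming resistance.} We will see that the counter rule tolerates the loss of a small constant fraction of the slots. We can therefore write off, as if jammed, every slot in which a new node is present. In return, synchronized nodes keep the fourth slot of each frame silent. A new node does not know which slot that is, so it always sends in four consecutive slots. New nodes thus have a channel to themselves, and a single success synchronizes all that remain. The function $g$ matters only for obtaining this success.

\subsection{Algorithm Description}

Let $\beta=4c+14$ and $r(x)=\lceil128\beta\,h^*(x)\rceil$. Note that $r$ is non-decreasing and $r(x)=O(\log x)$. Define the \emph{weights}
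\[
w_1(x)=x^{-1/2},\qquad w_2(x)=(1+\ln x)\,x^{-5/4},\qquad w_3(x)=x^{-5/4}.
\]
Until its own message succeeds, a node acts as follows.

\begin{description}
\item[Phase 1 (\textsc{backoff}).] A new node divides time, from its arrival, into \emph{blocks} of four slots. It groups the blocks into consecutive \emph{stages} $k=1,2,\dots$, where stage $k$ has $2^k$ blocks. For stage $k$ it makes $r(2^k)$ independent, uniformly random \emph{picks} among the blocks of that stage. It sends in all four slots of each picked block. On hearing any success, it starts Phase~2 with $x=1$.

\item[Phase 2 (\textsc{counter}).] A frame ends after four slots or with a success, whichever comes first, and the next frame starts immediately. In slot $i\in\{1,2,3\}$ of a frame, the node sends with probability $1-e^{-w_i(x)}$. In slot $4$ it is silent. A success in slot $1$ or $2$ is a \emph{reset}. At the end of a frame, the node sets $x$ to $1$ if there was a reset, and to $x+1$ otherwise.
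\end{description}

\section{Algorithm Analysis}\label{sec:analysis}

Fix $t$. We stop the execution after slot $t$, and regard all remaining nodes as leaving in that slot. By conditioning on Eve's coins, we may take her to be deterministic. Given the history up to any moment, her actions until the next success then form a fixed \emph{plan}, because all failed slots give the same feedback.

We use three standard inequalities (see, e.g.,~\cite{DP}).
\begin{itemize}
\item \emph{Chernoff.} A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$, and at least $2\nu$ with probability at most $e^{-\nu/3}$.
\item \emph{Azuma.} A sum of $k$ martingale differences, each at most $M$ in absolute value, exceeds $\delta>0$ with probability at most $\exp(-\delta^2/(2kM^2))$.
\item \emph{McDiarmid.} If $Y$ is a function of $k$ independent variables, and changing one of them changes $Y$ by at most $M$, then $\Pr[Y\le\E Y-\delta]\le\exp(-2\delta^2/(kM^2))$ for $\delta>0$.
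\end{itemize}

\subsection{Analysis of \textsc{backoff}}

A \emph{wake-up interval} starts with the first injection of the execution, or with the first injection after a success. It ends with the next success, or with slot $t$. These intervals partition the slots in which a new node is present. An interval with $\ell$ slots, $m$ injected nodes, and $d$ jammed slots is \emph{unpaid} if
\[
1000\,m\,r(\ell)\le\ell\qquad\text{and}\qquad d\sqrt{g(\ell)}\le\ell .
\]

\begin{lemma}\label{lem:wake}
Assume $g_0\ge2^{48}$. For all sufficiently large $\ell$, and given any history before a wake-up interval, the probability that the interval has length $\ell$ and is unpaid is at most $\ell^{-\beta}$.
\end{lemma}

\begin{proof}
We may assume that Eve's plan for the first $\ell$ slots satisfies the two inequalities above. Until the first success, frames repeat with period four, so there is a residue class modulo four in which no synchronized node sends. Call its slots \emph{quiet}, and number them from the start of the interval. Every block contains exactly one quiet slot, so we may view each pick as a choice of a quiet slot. Draw all picks of all planned nodes in advance.

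Let $Q=\lfloor\ell/9\rfloor$. Let $Y$ count the quiet slots among the first $2Q$ that are not jammed in the plan and receive exactly one pick. If $Y>0$, the interval ends within $8Q<\ell$ slots. So it suffices to bound $\Pr[Y=0]$.

Only stages with $2^k\le\ell$ can affect $Y$. Each node therefore has at most $r(\ell)\log\ell$ relevant picks, and there are at most $\ell\log\ell/1000$ in all. Call a node \emph{early} if it arrives no later than quiet slot $Q$.

\smallskip\textit{Case 1: At least $\ell^{3/4}$ nodes are early.} Let $\lambda_i$ be the expected number of picks of quiet slot $i$, for $Q<i\le2Q$. Each early node contributes at least $1/\ell$, so $\lambda_i\ge\ell^{-1/4}$. At most $\ell/50$ of these slots have $\lambda_i>(\log\ell)/20$, and at most $\ell/50$ are jammed. At least $\ell/20$ slots remain.

A pick hits a given slot with some probability $p\le1/2$, and $1-p\ge4^{-p}$ in that range. Hence each remaining slot receives exactly one pick with probability at least $\lambda_i4^{-\lambda_i}\ge\ell^{-0.35}$. This gives $\E Y\ge\ell^{0.65}/20$. Changing one pick changes $Y$ by at most two, so McDiarmid's inequality yields
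\[
\Pr[Y=0]\le\exp\big(-\Omega(\ell^{0.3}/\log\ell)\big)\le\ell^{-\beta}.
\]

\textit{Case 2: Fewer than $\ell^{3/4}$ nodes are early.} Write $\gamma=g(\ell)$, so that $2^{48}\le\gamma\le\ell^{o(1)}$. Let $u$ be a node injected in the first slot, and fix the picks of all other nodes. Call one of the first $Q$ quiet slots \emph{blocked} if it is jammed or picked by another node. The number of blocked slots is at most
\[
\ell/\sqrt\gamma+\ell^{3/4}r(\ell)\log\ell\le2\ell/\sqrt\gamma .
\]

Consider the stages of $u$ with $\ell\gamma^{-1/4}\le2^k\le\ell/32$. They lie within its first $Q$ blocks, and there are at least $\frac14\log\gamma-6\ge\frac18\log\gamma$ of them. Each has $2^k\ge\sqrt\ell$, so $h(2^k)\ge h(\ell)/2$ because $g$ is non-decreasing. Each therefore has at least $64\beta h(\ell)$ picks. These picks are independent, and each hits a blocked slot with probability at most $2\gamma^{-1/4}\le\gamma^{-1/8}$. If $Y=0$, they all do. Thus
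\[
\Pr[Y=0]\le\big(\gamma^{-1/8}\big)^{\frac18\log\gamma\,\cdot\,64\beta h(\ell)}=2^{-\beta h(\ell)\log^2\gamma}=\ell^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Additional Notation}

We group the frames that have a synchronized node into \emph{rounds}. A round starts with the first such frame that belongs to no earlier round. It ends with the first frame that contains a reset or after which no synchronized node is present.

The nodes that are synchronized in the first frame of a round are its \emph{founders}. The other synchronized nodes that take part in it are its \emph{joiners}. Either the round directly follows a reset, or all its founders have just heard their first success. In both cases the round starts right after a success, with all counters equal to $1$. So in frame $j$ of the round, founders have counter $j$ and joiners have smaller counters.

A slot is \emph{disturbed} if it is jammed or a new node is present in it. The \emph{charge} of a round is
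\[
\#\{\text{its disturbed slots}\}+\#\{\text{its joiners}\}+\#\{\text{nodes that leave during it}\}.
\]
Put $\varepsilon=e^{-9\beta}/128$. A round of $L$ frames is \emph{unpaid} if its charge is at most $\varepsilon L$.

\subsection{Bounding the Length of Unpaid Rounds}

The next lemma uses nothing about $g$ or about how new nodes send.

\begin{lemma}\label{lem:round}
For all sufficiently large $L$, and given any history before a round, the probability that the round has exactly $L$ frames and is unpaid is at most $L^{-\beta}$.
\end{lemma}

\begin{proof}
Call this event $\mathcal{U}$, and let $N$ be the number of founders. We let each synchronized node toss its three coins for a frame when the frame begins.

\smallskip\textit{Case 1: $N\ge3\beta L^{5/4}$.} On $\mathcal{U}$, fewer than $L$ nodes leave during the round. So at least $N-L$ founders outlast it, and frame $L$ must contain a reset. Condition on any history in which that many founders enter frame $L$. Split them into two groups, each of size at least $(\beta+1)L^{5/4}$. A reset requires one whole group to be silent in slot $1$ or in slot $2$. Both $w_1(L)$ and $w_2(L)$ are at least $L^{-5/4}\ln L$, so this has probability at most $4L^{-\beta-1}\le L^{-\beta}$.

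\smallskip\textit{Case 2: $N<3\beta L^{5/4}$.} We consider only the first $L$ frames of the round. For a frame, let $W_i$ be the sum of $w_i(x)$ over its synchronized nodes. Call the frame \emph{clean} if no new node is present when it begins, and Eve's plan has no injection and no jamming in its four slots. Call it \emph{good} if it is clean and $W_3\le9\beta$. These properties are determined by the history before the frame.

We claim that on $\mathcal{U}$ there are at least $L/4$ good frames. A frame that is not clean either contains a disturbed slot or is cut short by a node leaving, so there are at most $\varepsilon L$ such frames. Since $\sum_{x\ge1}w_3(x)\le5$, the joiners contribute at most $5\varepsilon L$ to $W_3$ summed over all frames. So they contribute more than $1$ in at most $5\varepsilon L$ frames. In each frame $j>L/2$, the founders contribute at most $N(L/2)^{-5/4}\le8\beta$. Hence at least $L/2-6\varepsilon L\ge L/4$ frames are good.

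In any frame, the probability that exactly one synchronized node decides to send in slot $i$ is
\[
e^{-W_i}\sum_u\big(e^{w_i(x_u)}-1\big)\ge W_ie^{-W_i},
\]
where $x_u$ is the counter of node $u$. In a clean frame this event forces a success in slot $i$ or earlier, unless the execution stops first. (In that case nodes leave and the round ends, which serves equally well below.) There are two kinds of good frames.
\begin{itemize}
\item A good frame is \emph{dense} if $W_3\ge1/8$. A node leaves during it with probability at least $e^{-9\beta}/8=16\varepsilon$.
\item A good frame is \emph{sparse} if $W_3<1/8$. It ends the round with probability at least $L^{-7/8}/e$. To see this, recall that all counters are at most $L$, so
\[
W_1\ge L^{-1/2}\qquad\text{and}\qquad L^{-3/4}\,W_1\le W_2\le(1+\ln L)\,W_3 .
\]
If $W_1\le1$, then $W_1e^{-W_1}\ge L^{-1/2}/e$. If $W_1>1$, then $W_2e^{-W_2}\ge L^{-3/4}(eL)^{-1/8}$.
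\end{itemize}
Both bounds hold given the entire history before the frame.

On $\mathcal{U}$, there are at least $L/8$ frames of one kind. If they are dense, then nodes leave in at most $\varepsilon L$ of the first $\lceil L/8\rceil$ dense frames. By comparison with a binomial variable of mean at least $2\varepsilon L$, this has probability at most $e^{-\varepsilon L/4}$. If they are sparse, then the round survives its first $\lceil L/8\rceil-1$ sparse frames. Therefore
\[
\Pr[\mathcal{U}]\le e^{-\varepsilon L/4}+\big(1-L^{-7/8}/e\big)^{L/8-1}\le L^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Proof of the Algorithmic Result}

It remains to add up the unpaid lengths. We use a routine truncation argument, versions of which appear in~\cite{BKKP,CJZ}.

\begin{lemma}\label{lem:sum}
Let $X_1,X_2,\dots$ be non-negative integer random variables such that $\Pr[X_i=\ell\mid X_1,\dots,X_{i-1}]\le\ell^{-\beta}$ for all $i$ and all $\ell\ge\ell_0$. There is a constant $C=C(c,\ell_0)$ such that for every $n\ge1$, with probability at least $1-n^{-c}/2$, we have $X_1+\dots+X_k\le Ck$ for all $k\ge n$.
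\end{lemma}

\begin{proof}
Take $C$ large, fix $k$, and put $M=(Ck)^{1/4}\ge\ell_0$. One of $X_1,\dots,X_k$ exceeds $M$ with probability at most $2kM^{2-\beta}=2k(Ck)^{-c-3}$. The variables $\min\{X_i,M\}$ have conditional means at most $\ell_0+2\le C/2$. By Azuma's inequality, the sum of the first $k$ of them exceeds $Ck$ with probability at most $\exp(-C^{3/2}k^{1/2}/8)$. For large $C$, the two bounds add up to at most $k^{-c-2}/4$ for every $k\ge1$. Now sum over $k\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $g_0=(9/\varepsilon)^2$, which exceeds $2^{48}$. Let $X_i$ be the length of the $i$-th wake-up interval if it exists and is unpaid, and $0$ otherwise. Define $X'_i$ in the same way for rounds, measured in frames. By Lemmas~\ref{lem:wake} and~\ref{lem:round}, Lemma~\ref{lem:sum} applies to both sequences, with a constant $C$ independent of $t$ and of Eve.

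Each wake-up interval starts with an injection, and each round starts right after a success. So there are at most $n_t$ of each. Outside an event of probability $n^{-c}$, therefore, $n_t\ge n$ implies $\sum_iX_i\le Cn_t$ and $\sum_iX'_i\le Cn_t$. Assume these two bounds.

Let $b$ be the total length of the wake-up intervals. An interval that is not unpaid has length at most $1000\,m\,r(t)+d\sqrt{g(t)}$, since $r$ and $g$ are non-decreasing. Thus
\[
b\le Cn_t+1000\,n_t\,r(t)+d_t\sqrt{g(t)} .
\]
The charges of all rounds add up to at most $b+d_t+2n_t$. Every active slot lies in a wake-up interval or in a round, and a frame has at most four slots. Hence
\[
a_t\le b+4\Big(Cn_t+\frac{b+d_t+2n_t}{\varepsilon}\Big)\le C'\,n_t\,h^*(t)+\frac9\varepsilon\,d_t\sqrt{g(t)}
\]
for a constant $C'$. The last term is at most $d_t\,g(t)$ by the choice of $g_0$. So the algorithm achieves $(f,g)$-throughput with $f=C'h^*$.
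\end{proof}

\section{Impossibility Result}\label{sec:lower}

Let $g$ be admissible, let $f(x)=O(\log x)$, and fix an algorithm that achieves $(f,g)$-throughput. We apply Definition~\ref{def:throughput} only to fixed patterns of injections and jamming. For these, $n_t$ is a number, and the guarantee fails with probability at most $1/n_t$.

Give a node age $1$ in its first slot. Let $S$ be the random set of ages at which it sends if it never hears a success. Since there is neither collision detection nor a global clock, nodes follow independent copies of $S$ until the first success. Put $\mu(x)=\E\,|S\cap[1,x]|$. We first show that jamming forces $\mu$ to be large.

\begin{lemma}\label{lem:many}
$\mu(x)=\Omega\big(\log^2x/\log^2g(x)\big)$.
\end{lemma}

\begin{proof}
Let $x$ be large, let $G=\lceil4g(x)\rceil=x^{o(1)}$, and let $s$ be a power of $G$ in $[\sqrt x,x]$. Eve injects one node $u$ in slot $1$ and $\lceil\sqrt s\rceil$ nodes in slot $s$. She jams the first $s/G$ slots, and jams each slot of $(s/G,s]$ independently with probability $1/G$.

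By the Chernoff bound, $d_s\le3s/G$ except with probability $e^{-s/(3G)}\le x^{-1/4}$. Every such jamming pattern has $n_sf(s)+d_sg(s)\le o(s)+3s/4<s$. For such a pattern, $a_s=s$ therefore has probability at most $1/n_s\le x^{-1/4}$.

On the other hand, $a_s=s$ whenever Eve jams every slot of $(s/G,s]$ that lies in $u$'s copy of $S$. Jensen's inequality gives
\[
2x^{-1/4}\ge\Pr[a_s=s]\ge\E\,G^{-|S\cap(s/G,s]|}\ge G^{-(\mu(s)-\mu(s/G))}.
\]
Hence $\mu(s)-\mu(s/G)=\Omega(\log x/\log G)$. There are at least $\lfloor\log x/(2\log G)\rfloor$ choices of $s$, and their intervals $(s/G,s]$ are disjoint. Summing over them proves the lemma.
\end{proof}

Nodes that send this often can be made to block one another, with no jamming at all.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j$ be the least age with $p=\Pr[j\in S]>0$. It exists by Lemma~\ref{lem:many}, and both $j$ and $p$ are constants of the algorithm. Let $s$ be a large integer and let $t\ge s$. Put $\rho=3\ln s/\mu(\sqrt s)$. By Lemma~\ref{lem:many} and the monotonicity of $g$, we have $\rho=O(1/h(s))$.

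Eve never jams. In each slot $i\le s$ she injects an independent Poisson number of nodes, with mean $\rho+(3\ln s)/p$ if $i\le\sqrt s$, and with mean $\rho$ otherwise. She injects no nodes after slot $s$. Since $h(s)\le\log s$, we have $\E\,n_t\le Ks/h(s)$ for a constant $K$.

Imagine that every node follows its copy of $S$ forever. This agrees with the real execution up to the first success. The number of senders in slot $i\le s$ is then Poisson, with some mean $\lambda_i$.
\begin{itemize}
\item If $i<j$, then $\lambda_i=0$.
\item If $j\le i\le\sqrt s$, the nodes injected in slot $i-j+1$ already give $\lambda_i\ge3\ln s$.
\item If $i>\sqrt s$, then $\lambda_i\ge\rho\,\mu(i)\ge3\ln s$.
\end{itemize}
So the first $s$ slots contain a success with probability at most $\sum_{i\le s}\lambda_ie^{-\lambda_i}\le3s^{-2}\ln s=o(1)$.

With probability $1-o(1)$, at least four nodes arrive in slot $1$. By Markov's inequality, $n_t\le2Ks/h(s)$ with probability at least $1/2$. By averaging, some fixed injection pattern has $4\le n_t\le2Ks/h(s)$ and $\Pr[a_t\ge s]>1/4\ge1/n_t$. The guarantee for this pattern forces $s\le n_tf(t)$, and so $f(t)\ge h(s)/(2K)$.

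This holds whenever $t\ge s\ge s_0$, for a constant $s_0$. Taking $s=s_0$ gives $f(t)=\Omega(1)$, which covers the finitely many other terms in the definition of $h^*(t)$. Therefore $f=\Omega(h^*)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BFGY}
M.~A. Bender, J.~T. Fineman, S.~Gilbert, and M.~Young.
How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness.
In \emph{SODA}, 2016. arXiv:1402.5207.

\bibitem{BKKP}
M.~A. Bender, T.~Kopelowitz, W.~Kuszmaul, and S.~Pettie.
Contention resolution without collision detection.
In \emph{STOC}, 2020. arXiv:2004.08039.

\bibitem{Cai}
Z.~Cai, K.~Chen, S.~Du, T.~Kopelowitz, S.~Pettie, and B.~Plosk.
Contention resolution, with and without a global clock.
arXiv:2602.12070, 2026.

\bibitem{CJP}
Y.-J. Chang, W.~Jin, and S.~Pettie.
Simple contention resolution via multiplicative weight updates.
In \emph{SOSA}, 2019.

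\bibitem{CJZ}
H.~Chen, Y.~Jiang, and C.~Zheng.
Tight trade-off in contention resolution without collision detection.
In \emph{PODC}, 2021. arXiv:2102.09716.

\bibitem{DKS}
G.~De~Marco, D.~R. Kowalski, and G.~Stachowiak.
Time and energy efficient contention resolution in asynchronous shared channels.
arXiv:2209.14140, 2022. Preliminary version by G.~De~Marco and G.~Stachowiak in \emph{PODC}, 2017.

\bibitem{DP}
D.~P. Dubhashi and A.~Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}.
Cambridge University Press, 2009.

\bibitem{JZ}
Y.~Jiang and C.~Zheng.
Robust and optimal contention resolution without collision detection.
In \emph{SPAA}, pages 107--118, 2022. arXiv:2111.06650.

\end{thebibliography}

\end{document}
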